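# Norm-Bounded Optimal Decay Matrix Control Barrier Functions: Uniform Completeness for Nondegenerate Matrix Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite safety constraint can be enforced with matrix optimal decay (MOD), which optimizes a matrix multiplier along with the control. At a single boundary state, MOD is known to accept precisely the controls that satisfy the tangent cone condition. Yet a filter pays for the size of its multiplier, and even on a well-posed safe set a smooth safe feedback may need multipliers that diverge. We characterize the controls that MOD accepts at every state and under every bound on the spectral norm of the multiplier. For a nondegenerate $C^2$ constraint and a locally Lipschitz decay function with positive slope at zero, we deduce that a locally Lipschitz feedback is safe if and only if it has a locally bounded multiplier on the safe set. In the same setting, all safe $C^1$ vector fields have continuous multipliers on the safe set if and only if the zero eigenvalue has multiplicity at most two there. When well-posedness replaces nondegeneracy, the first equivalence holds with square-root decay, and the exponent $1/2$ is optimal. On a compact set with both properties, a filter with a large enough norm bound is continuous and safe, and leaves a given safe Lipschitz nominal controller unchanged on the safe set.

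## I. Introduction

Matrix control barrier functions (MCBFs) [1] keep a state-dependent matrix positive semidefinite by imposing a linear matrix inequality (LMI) on the control. Which controls the LMI admits depends on its decay term. Scalar optimal decay [2], [3] makes the weight of that term a decision variable. Gessow, Wu, Ames, and Lopez [4] showed that a scalar weight still excludes some motions along the boundary, and replaced it by a matrix. Their main theorem states that the resulting condition, matrix optimal decay (MOD), is *sound* and *complete*: at a boundary state, a multiplier exists exactly when the control satisfies the tangent cone condition.

Existence at each state does not settle which feedback laws can be certified. The MOD filter penalizes the multiplier, and the invariance theorem of [4] requires it to be continuous. The multiplier constructed in [4] inverts the positive part of the constraint matrix, so it can diverge when a second eigenvalue approaches zero. The converse theorem of Cohen, Ong, Mestres, and Ames [5, Prop. 1], applied to a matrix constraint, also gives no bound. It assigns a separate scalar weight to every state and every direction.

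For linear vector fields on the semidefinite cone, the existence of a *constant* multiplier has been studied in matrix analysis. Stern and Wolkowicz showed that every cone-preserving linear flow has one in the $2\times2$ case (see [6, Thm. 3]). Kuzma, Omladič, Šivic, and Teichmann [6] constructed flows without one in every larger size.

In this work, we extend completeness from individual boundary states to feedback laws on the whole safe set. Theorem 1 determines the smallest multiplier for any control at any state, and contains the main theorem of [4] as the case of an unrestricted norm. When the state is the constrained matrix and the decay function is the identity, this smallest norm is exactly half the least Lipschitz constant of a safe vector field producing the given velocity (Theorem 2). For nondegenerate $C^2$ constraints and regular decay functions, both defined below, we prove that every safe locally Lipschitz feedback has a locally bounded multiplier (Theorem 3). We then determine exactly when continuous multipliers are guaranteed (Theorem 4). If the safe set is also compact and well-posed, one semidefinite filter is pointwise no more invasive than any safe feedback whose closed loop obeys a prescribed Lipschitz bound (Theorem 5).

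## II. Preliminaries

### A. Notation

We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For square $\Omega$ and symmetric $X$, set
$$\Delta_\Omega(X)\triangleq\Omega^\top X+X\Omega .$$
For a map $F$ on a compact set $K$, $\|F\|_K$ is the sum of the supremum of $|F|$ and the Lipschitz constant of $F$ on $K$. The Lie derivative of a matrix function is $L_FH(x)=DH(x)[F(x)]$.

### B. Matrix Optimal Decay

Consider the system $\dot x=f(x)+g(x)u$, where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $f,g$ are smooth. Throughout, $H:\mathbb R^n\to\mathbb S^p$ is $C^2$, and
$$\mathcal C=\{x\mid H(x)\succeq0\},\qquad \mathcal B_H=\{x\in\mathcal C\mid \ker H(x)\neq\{0\}\}.$$
The *corank* at $x$ is $\dim\ker H(x)$, and the columns of $V_0$ are an orthonormal basis of this kernel. With $\dot H(x,u)=DH(x)[f(x)+g(x)u]$, the *tangent cone condition* at $x\in\mathcal B_H$ is
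$$V_0^\top\dot H(x,u)V_0\succeq0. \tag{1}$$

A *decay function* is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. It acts on symmetric matrices through their eigenvalues. We call it *regular* if it is locally Lipschitz and $\alpha'(0)$ exists and is positive. The MOD condition is
$$\dot H(x,u)+\Omega^\top\alpha(H(x))+\alpha(H(x))\,\Omega\succeq0. \tag{2}$$
By [4, Thm. 1], at $x\in\mathcal B_H$ some $\Omega\in\mathbb R^{p\times p}$ satisfies (2) if and only if (1) holds.

**Definition 1.** A locally Lipschitz vector field $F$ on $\mathbb R^n$ is *safe* if $\mathcal C$ is forward invariant for $\dot x=F(x)$. A *multiplier* for $F$ on a set $E$ is a map $\Omega:E\to\mathbb R^{p\times p}$ such that
$$L_FH(x)+\Delta_{\Omega(x)}\big(\alpha(H(x))\big)\succeq0\qquad\text{for all }x\in E.$$
Both terms apply to a feedback $k$ through $F=f+gk$.

### C. Constraint Qualifications

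**Definition 2 (cf. [3], [4]).** The set $\mathcal C$ is *well-posed* if at every $x\in\mathcal B_H$ some control makes the left side of (1) positive definite.

**Definition 3 (cf. [7]).** The constraint $H$ is *nondegenerate* if, at every $x\in\mathcal B_H$, the map $\xi\mapsto V_0^\top DH(x)[\xi]V_0$ sends $\mathbb R^n$ onto $\mathbb S^d$, where $d$ is the corank at $x$.

Nondegeneracy is the standard transversality condition of semidefinite programming, and it places no requirement on the inputs. At corank one it follows from well-posedness. It is also generic: for smooth $H$, the parametric transversality theorem shows that $H-M$ is nondegenerate for almost every $M\in\mathbb S^p$ (cf. [7]).

Either definition supplies, at each boundary point, a direction $\xi$ with $V_0^\top DH(x)[\xi]V_0\succ0$. Applying [5, Thm. 1] to the constraints $v^\top H(x)v\ge0$, $|v|=1$, therefore gives the following form of Nagumo's theorem.

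**Proposition 1 ([5]).** *Suppose that $\mathcal C$ is well-posed or $H$ is nondegenerate. A locally Lipschitz $F$ is safe if and only if $V_0^\top L_FH(x)V_0\succeq0$ at every $x\in\mathcal B_H$.*

## III. Unrestricted Multipliers: Complete but Not Uniform

Well-posedness does not keep the multipliers of a safe feedback bounded.

**Example 1.** Let $\dot x=u$ in $\mathbb R^2$ and $H(x)=\operatorname{diag}(x_2,\;x_2+x_1^2)$. Then $\mathcal C=\{x_2\geq0\}$, and this set is well-posed because $u=(0,1)$ gives $\dot H=I$. The constant feedback $k=(1,0)$ is safe. At $x=(-s,0)$ with $s>0$, the lower right entry of (2) reads $-2s+2\alpha(s^2)\Omega_{22}\ge0$. Hence
$$\|\Omega\|\ge s/\alpha(s^2). \tag{3}$$
For every locally Lipschitz $\alpha$, this bound diverges as $s\to0$.

We call MOD *uniformly complete* if every safe locally Lipschitz vector field has a locally bounded multiplier on $\mathcal C$. Deciding when this holds requires an estimate of the multiplier that survives changes in the rank of $H$. The next section provides an exact one.

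## IV. Norm-Bounded Multipliers: Sound and Complete

### A. Soundness and Completeness

The following theorem will be used with $A=\alpha(H(x))$ and $Z=\dot H(x,u)$. The state $x$ may lie inside the safe set, on its boundary, or outside it.

**Theorem 1.** *Let $A,Z\in\mathbb S^p$ and $r\ge0$. There exists $\Omega\in\mathbb R^{p\times p}$ with $\|\Omega\|\le r$ and $Z+\Omega^\top A+A\Omega\succeq0$ if and only if*
$$v^\top Zv+2r\,|Av|\,|v|\ge0\qquad\text{for all }v\in\mathbb R^p. \tag{4}$$

*Proof.* ($\Rightarrow$) We have $v^\top\Delta_\Omega(A)v=2(Av)^\top\Omega v\le2r|Av||v|$.

($\Leftarrow$) Assume first that $A$ is invertible. The function $\operatorname{tr}\big(Y(Z+\Delta_\Omega(A))\big)$ is affine in each of $\Omega$ and $Y$. The sets $\{\|\Omega\|\le r\}$ and $\{Y\succeq0,\ \operatorname{tr}Y=1\}$ are compact and convex. By the minimax theorem, it suffices to find, for each such $Y$, an $\Omega$ with $\|\Omega\|\le r$ that makes the trace nonnegative.

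Write $Y=RR^\top$, where $R$ has full column rank, and put
$$P=R^\top A^2R,\qquad Q=R^\top R,\qquad M=Q^{-1/2}\big(Q^{1/2}PQ^{1/2}\big)^{1/2}Q^{-1/2}.$$
These matrices are positive definite, and $MQM=P$. Thus $AR$ and $RM$ have the same Gram matrix, so $AR=URM$ for some orthogonal $U\in\mathbb R^{p\times p}$.

Choose an orthonormal eigenbasis $e_i$ of $M$, with eigenvalues $m_i>0$, and set $v_i=Re_i$. Then $Y=\sum_iv_iv_i^\top$ and $Av_i=m_iUv_i$. In particular, $(Av_i)^\top Uv_i=|Av_i||v_i|$. For $\Omega=rU$, condition (4) gives
$$\operatorname{tr}\big(Y(Z+\Delta_\Omega(A))\big)=\sum_i\big(v_i^\top Zv_i+2r|Av_i||v_i|\big)\ge0 .$$

If $A$ is singular, let $\Pi$ be the orthogonal projector onto $\ker A$. For $t>0$, the matrix $A+t\Pi$ is invertible and $|(A+t\Pi)v|\ge|Av|$. The preceding argument gives a matrix $\Omega_t$ of norm at most $r$ for $A+t\Pi$. Any limit point of $\Omega_t$ as $t\to0$ works for $A$. ∎

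The decomposition of $Y$ is the one that Fuchs and Caves [8] used to attain quantum fidelity by a measurement. Theorem 1 is a norm-bounded version of a case of the non-strict projection lemma [9]. It differs from Petersen's lemma [10], which requires the inequality for *every* matrix in the ball.

To recover [4, Thm. 1], note that (4) restricted to $\ker A$ is (1). Conversely, suppose (1) holds and $A\ne0$, since the case $A=0$ is immediate. Split $v=v_0+v_1$ with $v_0\in\ker A$ and $v_1\perp\ker A$, and let $\sigma$ be the least nonzero singular value of $A$. Then
$$v^\top Zv\ \ge\ v_1^\top Z(v+v_0)\ \ge\ -\frac{2\|Z\|}{\sigma}\,|Av||v|,$$
so (4) holds with $r=\|Z\|/\sigma$. We now remove the dependence on $\sigma$ by comparing nearby states.

### B. Matrix-Valued States

**Lemma 1.** *Let $X\succeq0$, $|v|=1$, and $\eta=|Xv|>0$. For each $\theta\in(0,1]$ there is $P\succeq0$ such that $X'=X+\theta\eta I-P$ satisfies*
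$$X'\succeq0,\qquad X'v=0,\qquad \|X'-X\|\le3\eta/\theta .$$
*For $\theta=1$, moreover, $\|X'-X\|=\eta$.*

*Proof.* Set $\delta=\theta\eta$, $y=(X+\delta I)v$, and $P=yy^\top/(v^\top y)$. Then $X'v=y-y=0$. The Cauchy–Schwarz inequality for the inner product defined by $X+\delta I$ gives $X'\succeq0$. With $a=v^\top Xv\ge0$, the only nonzero eigenvalue of $P$ is
$$\frac{\eta^2+2a\delta+\delta^2}{a+\delta}=2\delta+\frac{\eta^2-\delta^2}{a+\delta}\le\frac{3\eta}{\theta}.$$
Hence $\|\delta I-P\|\le\max\{\delta,\|P\|\}\le3\eta/\theta$. For $\theta=1$ this eigenvalue is $2\eta$, so all eigenvalues of $X'-X$ are $\pm\eta$. ∎

Call a map $G$ with values in $\mathbb S^d$ *tangent* if $v^\top G(X)v\ge0$ whenever $X\succeq0$ lies in its domain and $Xv=0$. Suppose $G$ is tangent and $L$-Lipschitz in the spectral norm on $\{X\succeq0,\ \|X\|\le2\varepsilon\}$. Lemma 1 with $\theta=1$ gives $v^\top G(X)v\ge v^\top G(X')v-L|Xv|$ when $Xv\neq0$. Therefore
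$$v^\top G(X)v\ge-L|Xv|\qquad\text{for }X\succeq0,\ \|X\|\le\varepsilon,\ |v|=1. \tag{5}$$

**Theorem 2.** *Let $X,Z\in\mathbb S^d$ with $X\succeq0$, and let $r\ge0$. The following are equivalent:*

*(i) $Z+\Delta_\Theta(X)\succeq0$ for some $\Theta$ with $\|\Theta\|\le r$;*

*(ii) $Z=G(X)$ for a vector field $G$ on $\mathbb S^d$ that is $2r$-Lipschitz in the spectral norm and leaves the semidefinite cone forward invariant.*

*Proof.* By Proposition 1, a Lipschitz $G$ preserves the cone exactly when it is tangent. Given (i), take $G(Y)=Z+\Delta_\Theta(X)-\Delta_\Theta(Y)$. It is $2r$-Lipschitz, and it is tangent because $v^\top\Delta_\Theta(Y)v=0$ when $Yv=0$. Given (ii), inequality (5) with $L=2r$ is (4), and Theorem 1 applies. ∎

Thus an $L$-Lipschitz cone-preserving field has a multiplier of norm at most $L/2$ throughout the cone, regardless of dimension or eigenvalue gaps. The field $G(X)=-LX$ shows that this constant cannot be lowered.

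## V. Forward Invariance

**Theorem 3.** *Assume one of the following:*

*(A) $H$ is nondegenerate and $\alpha$ is regular;*

*(B) $\mathcal C$ is well-posed and $\alpha(s)=\sqrt s$ for $s\ge0$.*

*Then a locally Lipschitz vector field $F$ is safe if and only if it has a locally bounded multiplier on $\mathcal C$.*

*Under (A), for each compact $K\subseteq\mathcal C$ there are a compact $K'\subseteq\mathcal C$ and a constant $\kappa$, depending only on $H$, $\alpha$, and $K$, such that every safe $F$ has a multiplier with*
$$\|\Omega(x)\|\le\kappa\|F\|_{K'}\qquad\text{for all }x\in K. \tag{6}$$

We first make two reductions, which are also used in Section VI. For regular $\alpha$, the function $\psi(s)=s/\alpha(s)$, with $\psi(0)=1/\alpha'(0)$, is positive and continuous. Moreover,
$$\Delta_{\psi(H)\Omega}(\alpha(H))=\Delta_\Omega(H).$$
Multiplication by $\psi(H)$ or its inverse preserves local boundedness and continuity. Under (A) we may therefore take $\alpha(s)=s$.

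The second reduction uses the Schur complement coordinates familiar from semidefinite optimization [11].

**Lemma 2.** *Let $H$ be nondegenerate, let $\alpha(s)=s$, and let $x_0\in\mathcal B_H$ have corank $d$. On a neighborhood $U$ of $x_0$ there is a $C^2$ chart $\Phi=(X,z)$, with $X\in\mathbb S^d$ and $\Phi(x_0)=0$, in which $\mathcal C=\{X\succeq0\}$ and $\dim\ker H=\dim\ker X$. For a continuous vector field $F$, let $G(X,z)$ denote $L_FX$ in this chart. Then:*

*(a) $F$ satisfies the tangent cone condition on $\mathcal B_H\cap U$ if and only if every $G(\cdot,z)$ is tangent.*

*(b) On any subset of $U$, $F$ has a locally bounded (respectively, continuous) multiplier if and only if*
$$G(X,z)+\Delta_{\Theta(X,z)}(X)\succeq0 \tag{7}$$
*has a locally bounded (respectively, continuous) solution $\Theta\in\mathbb R^{d\times d}$ there.*

*Proof.* Complete $V_0(x_0)$ to an orthogonal matrix $V$, and denote the blocks of $V^\top H(x)V$ by $H_{ij}$. Near $x_0$ we have $H_{11}\succ0$. Put
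$$X=H_{00}-H_{01}H_{11}^{-1}H_{10},\qquad T=V\begin{bmatrix}I&0\\-H_{11}^{-1}H_{10}&H_{11}^{-1/2}\end{bmatrix},$$
with the second block absent if $d=p$. Then $T^\top HT=\operatorname{diag}(X,I)$. The derivative $DX(x_0)=V_0^\top DH(x_0)[\cdot]V_0$ is onto, so affine coordinates $z$ complete $X$ to a chart.

Given $\hat\Theta\in\mathbb R^{p\times p}$, define
$$\Omega=(L_FT+T\hat\Theta)\,T^{-1}. \tag{8}$$
This is a bijection between $\hat\Theta$ and $\Omega$, continuous in $x$ in both directions. Differentiating $T^\top HT$ along $F$ gives
$$T^\top\big(L_FH+\Delta_\Omega(H)\big)T=\operatorname{diag}(G,0)+\Delta_{\hat\Theta}\big(\operatorname{diag}(X,I)\big).$$
Evaluating at $(w,0)$ with $Xw=0$ proves (a). If $\Theta$ solves (7), then $\hat\Theta=\operatorname{diag}(\Theta,0)$ gives a multiplier. Conversely, if $\Omega$ is a multiplier, then the upper left block of $\hat\Theta$ solves (7). ∎

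The map $G=(DX[F])\circ\Phi^{-1}$ is locally Lipschitz when $F$ is, and $C^1$ when $F$ is. In each chart, fix $\varepsilon>0$ such that $\Phi(U)$ contains $\{\|X\|\le2\varepsilon,\ |z|\le\varepsilon\}$, and write
$$\mathcal Q_s=\{(X,z)\mid X\succeq0,\ \|X\|\le s,\ |z|\le\varepsilon\}.$$

*Proof of Theorem 3.* A multiplier on $\mathcal C$ forces the tangent cone condition, so $F$ is safe by Proposition 1. For the converse, let $F$ be safe.

*Case (A).* Near a point with $H\succ0$, take $\Omega=-\frac12H^{-1}L_FH$. Near a boundary point, use Lemma 2. The maps $DX$ and $\Phi^{-1}$ are $C^1$, so $G$ is Lipschitz on $\mathcal Q_{2\varepsilon}$ with a constant
$$L\le\kappa_0\|F\|_{\Phi^{-1}(\mathcal Q_{2\varepsilon})},$$
where $\kappa_0$ depends only on the chart. By (5) and Theorem 1, (7) has a solution with $\|\Theta\|\le L/2$ on $\mathcal Q_\varepsilon$. Formula (8) then gives a bound of the form (6) on a neighborhood of the point in $\mathcal C$. Finitely many of these neighborhoods cover $K$, which proves (6).

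*Case (B).* Fix a compact $K\subseteq\mathcal C$. There is $t_0>0$ such that all solutions starting in $K$ remain in a common compact set on $[0,t_0]$. Along all of them, $t\mapsto L_FH(x(t))$ is Lipschitz with a common constant $M$. For a unit vector $v$, let $h(t)=v^\top H(x(t))v$. Safety gives
$$0\le h(t)\le h(0)+t\dot h(0)+\tfrac12Mt^2,\qquad 0\le t\le t_0.$$
Choose $c>0$ with $c^2\max_K\|H\|\le t_0^2$. If $h(0)>0$, the choice $t=c\sqrt{h(0)}$ yields
$$v^\top L_FH\,v\ge-\Big(\frac1c+\frac{Mc}2\Big)\,|H^{1/2}v|$$
at the initial state. If $h(0)=0$, the same inequality holds because $\dot h(0)\ge0$. Theorem 1 with $A=H^{1/2}$ gives a multiplier that is bounded on $K$.

In either case, choosing a multiplier of least norm at each state gives one that is locally bounded on all of $\mathcal C$. ∎

By Example 1, well-posedness cannot replace nondegeneracy in (A). By (3), uniform completeness in that example requires $\liminf_{s\downarrow0}\alpha(s)/\sqrt s>0$, so the exponent in (B) is optimal. The scalar estimate in case (B) is a one-sided form of Glaeser's inequality [12].

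**Remark 1.** On $\mathcal C$, adding a nonnegative multiple of $I$ to a multiplier preserves (2). Replacing $\Omega$ by $\Omega+(\|\Omega\|+\beta)I$ therefore also enforces the recovery constraint $\frac12(\Omega+\Omega^\top)\succeq\beta I$ of [4] on $\mathcal C$. This preserves both local boundedness and continuity.

## VI. Continuous Multipliers

The invariance test [4, Thm. 2] asks for a multiplier that is continuous on a neighborhood of $\mathcal C$. Whether continuity can be required without losing safe vector fields depends only on the largest corank,
$$\bar d\triangleq\max_{x\in\mathcal C}\dim\ker H(x).$$

**Theorem 4.** *Let $H$ be nondegenerate, $\mathcal C$ nonempty, and $\alpha$ regular.*

*(a) Every safe locally Lipschitz vector field has a continuous multiplier on $\mathcal C$ if and only if $\bar d\le1$.*

*(b) Every safe $C^1$ vector field has a continuous multiplier on $\mathcal C$ if and only if $\bar d\le2$.*

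*(c) Every safe $C^1$ vector field has a continuous multiplier on an open neighborhood of $\mathcal C$ if and only if $\bar d\le1$.*

The positive statements apply to the closed loops of any control system. The counterexamples are vector fields, and hence feedback laws for $\dot x=u$. Nondegeneracy forces $\bar d(\bar d+1)/2\le n$, so the condition in (b) holds whenever $p\le2$ or $n\le5$. Table I collects the guarantees.

**Table I.** Multipliers guaranteed for safe $F$, with $H$ nondegenerate and $\alpha$ regular.

| Largest corank | $F$ locally Lipschitz | $F$ of class $C^1$ |
|---|---|---|
| $\bar d\le1$ | continuous on $\mathcal C$ | continuous near $\mathcal C$ |
| $\bar d=2$ | locally bounded on $\mathcal C$ | continuous on $\mathcal C$ |
| $\bar d\ge3$ | locally bounded on $\mathcal C$ | locally bounded on $\mathcal C$ |

### A. Corank Two

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $e_\perp=Je$. A linear map on $\mathbb S^d$ is *positive* if it sends the semidefinite cone into itself. We need the Stern–Wolkowicz decomposition on $\mathbb S^2$ with continuous dependence on the map, so we prove it in that form.

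**Lemma 3.** *There is a continuous assignment $\mathcal L\mapsto\Theta_1(\mathcal L)\in\mathbb R^{2\times2}$, defined on all linear maps $\mathcal L:\mathbb S^2\to\mathbb S^2$, such that $\tilde{\mathcal L}=\mathcal L+\Delta_{\Theta_1(\mathcal L)}$ satisfies $v^\top\tilde{\mathcal L}(vv^\top)v\ge0$ for all $v$. If $\mathcal L$ is tangent, then $\tilde{\mathcal L}$ is positive.*

*Proof.* Associate with $\mathcal L$ the bilinear form $q_{\mathcal L}(X,Y)=\operatorname{tr}\big(JYJ^\top\mathcal L(X)\big)$, which determines $\mathcal L$. Since $JXJ^\top$ is the adjugate of $X$,
$$q_{\Delta_\Theta}(X,X)=2\det X\,\operatorname{tr}\Theta .$$
Thus $\Theta\mapsto q_{\Delta_\Theta}$ sends traceless matrices to skew forms on $\mathbb S^2$. It is injective, because $\Delta_\Theta(I)=0$ forces $\Theta\in\mathbb RJ$, and $\Delta_J\ne0$. Both spaces have dimension three. Hence there is a traceless $\Theta'$, linear in $\mathcal L$, such that $q\triangleq q_{\mathcal L+\Delta_{\Theta'}}$ is the symmetric part of $q_{\mathcal L}$.

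Let $\mu$ be the norm of $q$ with respect to $\|\cdot\|_F$, and set $\Theta_1=\Theta'+\frac32\mu I$. For unit vectors $v,w$,
$$w_\perp^\top\tilde{\mathcal L}(vv^\top)w_\perp=q(vv^\top,ww^\top)+3\mu(v^\top w_\perp)^2. \tag{9}$$
Taking $w_\perp=v$ proves the first claim.

Now let $\mathcal L$ be tangent, and choose signs so that $v^\top w\ge0$. Put $a=(v+w)/2$, $b=(v-w)/2$, and $E=ab^\top+ba^\top$. Then $a\perp b$, $|a|^2+|b|^2=1$, and $|a|^2\ge\frac12$. Tangency gives $q(aa^\top,aa^\top)\ge0$, and $\|E\|_F^2\le2|b|^2$. By symmetry of $q$,
$$q(vv^\top,ww^\top)=q(aa^\top+bb^\top,\,aa^\top+bb^\top)-q(E,E)\ge-5\mu|b|^2.$$
Since $(v^\top w_\perp)^2=4|a|^2|b|^2\ge2|b|^2$, the right side of (9) is nonnegative. Thus $\tilde{\mathcal L}$ is positive. ∎

**Proposition 2.** *Let $d=2$, and let $G$ be $C^1$ near $\mathcal Q_{2\varepsilon}$, with every $G(\cdot,z)$ tangent. Then (7) has a continuous solution on $\mathcal Q_\varepsilon$.*

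*Proof.* We correct off-diagonal entries twice, using the following function. If $N\in\mathbb S^2$ has matrix $\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ in the orthonormal basis $(e,e_\perp)$, set
$$\tau(N,e)=\operatorname{sign}(b)\Big(|b|-\sqrt{(ac)_+}\Big)_+,\qquad s_+\triangleq\max\{s,0\}.$$
This function is continuous, is even in $e$, and vanishes when $N\succeq0$. If $a,c\ge0$, then
$$N-\tau(N,e)\,(ee_\perp^\top+e_\perp e^\top)\succeq0. \tag{10}$$

*Step 1: the linearization at $X=0$.* Let $B(z)=G(0,z)$, which is positive semidefinite by tangency, and let $\mathcal L_z=D_XG(0,z)$. We construct a continuous $\Theta_0(z)$ such that
$$e^\top\big(\mathcal L_z+\Delta_{\Theta_0(z)}\big)(P)\,e\ge0\qquad\text{for all }P\succeq0,\ e\in\ker B(z). \tag{11}$$

For a unit vector $e$, define $N_z(e)\in\mathbb S^2$ by $\operatorname{tr}(N_z(e)P)=e^\top\tilde{\mathcal L}_z(P)e$, with $\tilde{\mathcal L}_z$ from Lemma 3. Suppose $e\in\ker B(z)$. In the basis $(e,e_\perp)$, the first diagonal entry of $N_z(e)$ is nonnegative by Lemma 3. The second is
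$$e^\top\mathcal L_z(e_\perp e_\perp^\top)e=\lim_{t\downarrow0}t^{-1}\,e^\top G(te_\perp e_\perp^\top,z)\,e\ge0 .$$

On the closed set $D=\{|z|\le\varepsilon,\ \det B(z)=0\}$, put $\nu_0(z)=-\tau(N_z(e),e)$ for any unit $e\in\ker B(z)$. The choice of $e$ does not matter. If $B(z)$ has rank one, then $e$ is unique up to sign. If $B(z)=0$, then $\mathcal L_z$ is tangent, so $N_z(e)\succeq0$ for all $e$ by Lemma 3, and $\nu_0(z)=0$.

If $z_j\to z$ in $D$, every limit point of unit vectors $e_j\in\ker B(z_j)$ lies in $\ker B(z)$. Hence $\nu_0$ is continuous on $D$. Extend it continuously to $|z|\le\varepsilon$ by Tietze's theorem, and set
$$\Theta_0(z)=\Theta_1(\mathcal L_z)+\nu_0(z)J.$$
Since $e^\top\Delta_J(P)e=2e^\top Pe_\perp$, inequality (10) gives (11).

*Step 2: an estimate near $X=0$.* Put $S_0(X,z)=G(X,z)+\Delta_{\Theta_0(z)}(X)$, which is again tangent. We claim that for every $z_0$ and every $\gamma>0$,
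$$w^\top S_0(X,z)w\ge-\gamma|Xw||w|\qquad\text{for all }w \tag{12}$$
whenever $(X,z)\in\mathcal Q_\varepsilon$ is close enough to $(0,z_0)$.

Otherwise, (12) fails along a sequence $(X_j,z_j)\to(0,z_0)$ with unit vectors $w_j\to e$. Tangency gives $\eta_j\triangleq|X_jw_j|>0$. In the limit $e^\top B(z_0)e\le0$, so $e\in\ker B(z_0)$. Let $\mathcal M=\mathcal L_{z_0}+\Delta_{\Theta_0(z_0)}$, and fix $\theta\in(0,1]$ with $\theta\,e^\top\mathcal M(I)e\le\gamma/2$.

Lemma 1 gives $X_j'=X_j+\theta\eta_jI-P_j\succeq0$ with $X_j'w_j=0$, $P_j\succeq0$, and $\|X_j'-X_j\|=O(\eta_j)$. The derivative $D_XS_0$ is jointly continuous in $(X,z)$. Using tangency at $X_j'$ and then (11), we get
$$\begin{aligned}w_j^\top S_0(X_j,z_j)w_j&\ge w_j^\top\big(S_0(X_j,z_j)-S_0(X_j',z_j)\big)w_j\\&=e^\top\mathcal M(P_j-\theta\eta_jI)e+o(\eta_j)\\&\ge-\tfrac12\gamma\eta_j+o(\eta_j).\end{aligned}$$
For large $j$ this contradicts the failure of (12).

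*Step 3: singular $X$.* Let $L_0$ be a Lipschitz constant of $S_0$ in $X$ on $\mathcal Q_\varepsilon$, and set $S=S_0+(L_0+1)X$. For $X=te_\perp e_\perp^\top$ with $t>0$ and $|e|=1$, define
$$\nu_1(X,z)=-\tau(S(X,z),e)/t,\qquad\text{and put }\nu_1(0,z)=0 .$$
Write $S=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ in the basis $(e,e_\perp)$. Tangency gives $a\ge0$, and $B(z)\succeq0$ gives $c\ge t$. Since $\Delta_J(X)=t(ee_\perp^\top+e_\perp e^\top)$, inequality (10) shows that
$$\Theta_\partial(X,z)=\Theta_0(z)+\tfrac12(L_0+1)I+\nu_1(X,z)J$$
solves (7) at every $X$ of rank one. It also solves (7) at $X=0$, where the inequality reads $B(z)\succeq0$.

The function $\nu_1$ is continuous where $t>0$. Near $(0,z_0)$, apply (12) with $\gamma\le1$ and $w=e+se_\perp$. For all real $s$,
$$a+2bs+cs^2\ge-\gamma t|s|(1+|s|)+ts^2\ge-\gamma t|s|.$$
Taking $s$ with sign opposite to that of $b$ shows that $2|b|-\gamma t\le2\sqrt{ac}$. Hence $|\nu_1|\le\gamma/2$. As $\gamma$ is arbitrary, $\Theta_\partial$ is also continuous at $(0,z_0)$.

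*Step 4: extension to the interior.* For $(X,z)\in\mathcal Q_\varepsilon$, let $\lambda=\lambda_{\min}(X)$ and $X^\circ=X-\lambda I$. Then $X^\circ$ is singular and $(X^\circ,z)\in\mathcal Q_\varepsilon$. Let $L$ be a Lipschitz constant of $G$ in $X$, and put $L_1=L+2\max\|\Theta_\partial\|$. The map
$$\Theta(X,z)=\Theta_\partial(X^\circ,z)+\tfrac12L_1I$$
is continuous, and
$$G(X,z)+\Delta_\Theta(X)\succeq G(X^\circ,z)+\Delta_{\Theta_\partial(X^\circ,z)}(X^\circ)-L_1\lambda I+L_1X\succeq0 .\qquad∎$$

### B. Proof of Theorem 4

As in Section V, take $\alpha(s)=s$.

*Sufficiency.* The multipliers at a given state form a convex set. By a partition of unity, it suffices to construct a continuous one near each point of $\mathcal C$. Where $H\succ0$, take $-\frac12H^{-1}L_FH$. At boundary points, use Lemma 2.

At corank one, $X$ is scalar and $G(0,z)\ge0$. If $G$ is $L$-Lipschitz, the constant $\Theta=L/2$ solves (7) for $X\ge0$, which proves sufficiency in (a). If $G$ is $C^1$, the continuous function
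$$\Theta(X,z)=-\frac12\int_0^1\partial_XG(sX,z)\,ds$$
gives $G+2\Theta X=G(0,z)\ge0$ for both signs of $X$. This proves sufficiency in (c). Together with Proposition 2, it also proves sufficiency in (b).

*Necessity.* By Lemma 2, every corank from $1$ to $\bar d$ occurs in $\mathcal C$. In a chart at a point of corank $d$, any tangent map $G(X)$ on $\mathbb S^d$ can be realized near the center by
$$F=\chi\,(D\Phi)^{-1}\big(G(X),0\big).$$
Here $\chi\ge0$ is smooth, is compactly supported in $U$, and equals one near the center. This field is locally Lipschitz or $C^1$ when $G$ is, and it is safe by Lemma 2(a) and Proposition 1. It remains to give a suitable $G$ in each case.

(a) For $d=2$, let
$$G(X)=\frac{|X_{12}|}{\|X\|_F}\,\Delta_J(X),\qquad G(0)=0 .$$
This map is tangent. It is Lipschitz because it is positively homogeneous of degree one and locally Lipschitz away from zero. Take $X=te_\perp e_\perp^\top$ with $t>0$ and a unit vector $e=(e_1,e_2)$. In the basis $(e,e_\perp)$, the first diagonal entry of (7) vanishes, so its off-diagonal entry must vanish too:
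$$e_\perp^\top\Theta(X,0)\,e=-|e_1e_2|.$$
If $\Theta$ were continuous, letting $t\to0$ would show that $|e_1e_2|$ agrees with a quadratic form on the unit circle. This is impossible, since it is not differentiable there.

(b) For $d=3$, we use the following result of [6, Thm. 6 and Cor. 14]: there is a tangent linear map $G$ on $\mathbb S^3$ such that $G+\Delta_\Theta$ is not positive for any $\Theta\in\mathbb R^{3\times3}$. Suppose (7) had a solution that is continuous at the origin. Evaluate (7) at $(tX,0)$ with $X\succeq0$, divide by $t$, and let $t\to0$. This shows that $G+\Delta_{\Theta(0,0)}$ is positive, a contradiction.

(c) For $d=2$, let $G(X)=\operatorname{diag}(X_{22},0)$, which is positive and hence tangent. At $X=\operatorname{diag}(0,-t)$ with $t>0$, the upper left entry of (7) equals $-t$ for every $\Theta$. Thus no multiplier exists at points arbitrarily close to the center of the chart. ∎

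## VII. Filter Invasiveness

The invasiveness bounds of [4] compare MOD with the fixed-decay and scalar-decay filters. Theorem 3 allows a comparison with arbitrary safe Lipschitz feedback. For a continuous nominal controller $k_{\rm nom}$ and $r\ge0$, let $k_r(x)$ be the optimal control of the semidefinite program
$$\min_{u,\,\Omega}\ |u-k_{\rm nom}(x)|^2\quad\text{s.t.}\quad\text{(2)},\qquad\begin{bmatrix}rI&\Omega\\\Omega^\top&rI\end{bmatrix}\succeq0 . \tag{13}$$
The second LMI is equivalent to $\|\Omega\|\le r$.

**Theorem 5.** *Let $H$ be nondegenerate, $\alpha$ regular, and $\mathcal C$ compact and well-posed. There are constants $r_0$ and $\kappa$, independent of $k_{\rm nom}$, such that the following hold for all $r\ge r_0$.*

*(a) The control $k_r$ is uniquely defined and continuous on an open neighborhood of $\mathcal C$, and it renders $\mathcal C$ forward invariant.*

*(b) Every safe locally Lipschitz feedback $k$ with $\kappa\|f+gk\|_{\mathcal C}\le r$ satisfies*
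$$|k_r(x)-k_{\rm nom}(x)|\le|k(x)-k_{\rm nom}(x)|\qquad\text{for all }x\in\mathcal C .$$
*In particular, if $k_{\rm nom}$ is itself such a feedback, then $k_r=k_{\rm nom}$ on $\mathcal C$.*

*Proof.* (a) By Theorem 1, a control $u$ is feasible for (13) exactly when
$$\phi_r(x,u)\triangleq\min_{|v|=1}\Big(v^\top\dot H(x,u)v+2r|\alpha(H(x))v|\Big)\ge0 .$$
The function $\phi_r$ is continuous, concave in $u$, and nondecreasing in $r$.

At each $x\in\mathcal C$, well-posedness gives $u$ and $\delta>0$ such that $\dot H(x,u)-\delta I$ is positive semidefinite on $\ker H(x)$. This is vacuous if $H(x)\succ0$. The estimate following Theorem 1 then shows that $\phi_r(x,u)\ge\delta$ for large $r$. By compactness, there is $r_0$ such that the open set
$$E_r=\{x\mid\phi_r(x,u)>0\text{ for some }u\}$$
contains $\mathcal C$ for all $r\ge r_0$. On $E_r$, the feasible controls form a nonempty closed convex set, so $k_r$ is unique.

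For continuity, let $x_j\to x\in E_r$ and choose $\bar u$ with $\phi_r(x,\bar u)>0$. For each $\theta\in(0,1]$, the control $(1-\theta)k_r(x)+\theta\bar u$ is strictly feasible at $x$, and hence feasible at $x_j$ for large $j$. Thus $k_r(x_j)$ is bounded, and each of its limit points is feasible at $x$ with cost no larger than that of this control. Letting $\theta\to0$ and using uniqueness gives $k_r(x_j)\to k_r(x)$.

Along a closed-loop solution in $E_r$, the function $\lambda(t)=\lambda_{\min}(H(x(t)))$ is locally Lipschitz. At any time where it is differentiable, $\dot\lambda=v^\top\dot Hv$ for a corresponding unit eigenvector $v$, because $v^\top H(x(\cdot))v-\lambda(\cdot)$ has a minimum at that time. On each compact time interval, therefore,
$$\dot\lambda\ge-2r|\alpha(\lambda)|\ge-c|\lambda|\quad\text{almost everywhere}$$
for some constant $c$. Grönwall's inequality applied to $(-\lambda)_+$ gives forward invariance.

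(b) Take $\kappa$ from (6) with $K=\mathcal C$. Then $k(x)$ is feasible for (13) at every $x\in\mathcal C$. ∎

The same comparison applies to the penalized filter $k_{\rm MOD}$ of [4], which minimizes $|u-k_{\rm nom}|^2+\rho_\Omega\|\Omega-\frac{\omega_d}2I\|_F^2$ subject to (2). Under the assumptions of Theorem 5, evaluate this cost at any safe locally Lipschitz $k$ and its multiplier from (6). This gives, on $\mathcal C$,
$$|k_{\rm MOD}-k_{\rm nom}|^2\le|k-k_{\rm nom}|^2+p\,\rho_\Omega\Big(\kappa\|f+gk\|_{\mathcal C}+\frac{\omega_d}2\Big)^2 .$$
A safe Lipschitz nominal controller is thus altered by $O(\sqrt{\rho_\Omega})$, uniformly up to the boundary and across repeated eigenvalues.

## VIII. Singularity Avoidance

Consider the planar two-link arm of [4, Sec. VIII]. Its constraint is $H=\mathcal J\mathcal J^\top-\bar\sigma^2I$, where $\mathcal J$ is the end-effector Jacobian and $\bar\sigma>0$ is smaller than both link lengths. It is shown there that the safe set is well-posed and that the zero eigenvalue is simple at every boundary point. The constraint is therefore nondegenerate with $\bar d=1$.

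For rigid rotation about the first joint, [4] gives a bounded matrix multiplier and shows that no scalar weight works at the boundary. Our results extend the existence of such a multiplier to all safe Lipschitz control laws for the arm. With $\alpha(s)=s$, Theorem 4(a) gives each of them a continuous multiplier on $\mathcal C$. By Theorem 4(c), the sufficient invariance test [4, Thm. 2] is also necessary for every $C^1$ feedback.

## IX. Conclusion

This paper determines exactly which controls matrix optimal decay certifies under a norm bound on the multiplier. For $C^2$ constraints, this makes safety of a locally Lipschitz feedback equivalent to the existence of a locally bounded multiplier, with regular decay under nondegeneracy and with square-root decay under well-posedness. In the nondegenerate case, continuous multipliers exist for all safe $C^1$ vector fields precisely when the corank never exceeds two. Open questions include whether smooth data admit smoother multipliers at corank two, and which degenerate constraints remain uniformly complete with regular decay.

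## References

[1] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames, "Matrix control barrier functions," arXiv:2508.11795.

[2] J. Zeng, B. Zhang, Z. Li, and K. Sreenath, "Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility," in *Proc. American Control Conf.*, 2021.

[3] S. G. Gessow, P. Ong, A. D. Ames, and B. T. Lopez, "High-order matrix control barrier functions: Well-posedness and feasibility via matrix relative degree," arXiv:2604.03450.

[4] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675.

[5] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477.

[6] B. Kuzma, M. Omladič, K. Šivic, and J. Teichmann, "Exotic one-parameter semigroups of endomorphisms of a symmetric cone," *Linear Algebra Appl.*, vol. 477, 2015. Numbering follows arXiv:1408.2967.

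[7] A. Shapiro, "First and second order analysis of nonlinear semidefinite programs," *Math. Program.*, vol. 77, 1997.

[8] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.*, vol. 3, 1995.

[9] T. J. Meijer, T. Holicki, S. J. A. M. van den Eijnden, C. W. Scherer, and W. P. M. H. Heemels, "The non-strict projection lemma," *IEEE Trans. Autom. Control*, 2024.

[10] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Syst. Control Lett.*, vol. 8, 1987.

[11] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.
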